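\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Eb}{\overline{\mathcal{E}}_N}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\title{Time-uniform conformal prediction\\ when the analyst sees the test covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst who retrains a model on a data stream, and stops once the prediction set for the case at hand is narrow enough, uses a stopping time that depends on the test covariate. Time-uniform conformal and PAC guarantees do not cover such times. We determine what covering them requires and what it costs. Distribution-free validity is equivalent to simultaneous coverage at all times, so the sets may as well be nested. In heteroscedastic regression with smoothness $\beta$ in dimension $d$, the minimax excess width averaged over $N$ steps has exact order $N^{-2\beta/(3\beta+d)}$. For every $\beta$ and $d$, this is polynomially slower than the rate for stopping times that ignore the test point, whose exponent we also determine. The upper bound comes from a conformal algorithm that is valid for any learner and any distribution. The lower bound needs only one interim look at the width. Finally, we find the sharp range of smoothness levels between which adaptation is possible, and the best exponent outside that range.
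\end{abstract}

\section{Introduction}\label{sec:intro}

Black box predictive models are seldom trained only once. They are refit as observations accumulate, and a decision about a particular case is often postponed until the model is confident about that case. A physician, for instance, may follow the prediction interval for one patient while a study is enrolling, and act once the interval is narrow.

Let $Z_t=(X_t,Y_t)$, $t\ge1$, and a test point $Z=(X,Y)$ be IID from $\mu$. At each time $t\le N$ the analyst builds a set $\Ch_t$ from $Z_1,\dots,Z_t$, whose section $\Ch_t(x)$ is the prediction set at $x$. Conformal prediction \citep{vovk} ensures that
\begin{equation}\label{eq:fixed}\tag{FIX}
\P(Y\in\Ch_t(X))\ge1-\alpha\quad\text{for each fixed }t.
\end{equation}
\citet{sk} asked for the same guarantee at a data-dependent time, with a model that is updated along the way. For times that are independent of the test point, they showed that this amounts to the time-uniform conformal goal
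\begin{equation}\label{eq:tuc}\tag{TUC}
\E\Big[\min_{t\le N}\mu(\Ch_t)\Big]\ge1-\alpha .
\end{equation}
Their motivating rule is to stop when the set is sufficiently precise. In regression, however, the set that the analyst looks at is $\Ch_t(X)$, so this rule depends on $X$. A bound on the probability content $\mu(\Ch_t)$ does not protect against it, because successive models can be overconfident at different covariate values. We therefore study the \emph{covariate-aware} goal
\begin{equation}\label{eq:xtuc}\tag{XTUC}
\P(Y\in\Ch_T(X))\ge1-\alpha\quad\text{for every stopping time $T\le N$ of }\sigma(X,Z_1,\dots,Z_t).
\end{equation}
Although $T$ does not see $Y$, a distribution-free method must behave as if it did.

\begin{proposition}\label{prop:equiv}
If a procedure satisfies \eqref{eq:xtuc} for every distribution, then
\begin{equation}\label{eq:sim}
\P\big(Y\in\Ch_t(X)\text{ for all }t\le N\big)\ge1-\alpha
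\end{equation}
whenever $X$ has no atoms. Conversely, \eqref{eq:sim} implies both \eqref{eq:xtuc} and \eqref{eq:tuc}.
\end{proposition}
\begin{proof}
See Section~\ref{pf:equiv}.
\end{proof}

Thus each set can be replaced by the running intersection, and a response value that an early model excludes is lost for good. Our main result is that this changes the polynomial rate at which prediction sets can approach the oracle. Table~\ref{tab} compares the three goals. We measure efficiency by the expected width in excess of the oracle, averaged over $t\le N$. Some averaging is necessary, since otherwise one could report the whole line until time $N$.

\begin{table}[h]
\centering
\begin{tabular}{lll}\hline
\textbf{Goal}&\textbf{Time may depend on}&\textbf{Minimax average excess width}\\\hline
\eqref{eq:fixed}&nothing&$\asymp N^{-2\beta/(2\beta+d)}$\\
\eqref{eq:tuc}&the stream&$N^{-\min\{2\beta/(2\beta+d),\,2/3\}+o(1)}$\\
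\eqref{eq:xtuc}&the stream and $X$&$\asymp N^{-2\beta/(3\beta+d)}$\\\hline
\end{tabular}
\caption{Rates for $\beta$-smooth Gaussian regression in dimension $d$ (Theorems~\ref{thm:main} and~\ref{thm:blind}). For $\beta=d=1$, the exponents are $2/3$, $2/3$ and $1/2$.}\label{tab}
\end{table}

To see where the last rate comes from, suppose the model has error $t^{-\gamma}$ at time $t$. At a fixed time, being too wide at one $x$ offsets being too narrow at another, and the excess width is only $t^{-2\gamma}$. A covariate-aware analyst can select the narrow cases. We show that any procedure must therefore keep a margin of order $t^{-\gamma}$ for as long as it intends to keep improving. Learning until time $n$ then costs $n^{1-\gamma}+Nn^{-2\gamma}$ in total, and optimizing over $n$ with $\gamma=\beta/(2\beta+d)$ gives the rate. The margin depends on the accuracy of the model, which is also why adaptation to unknown smoothness is limited.

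Time-uniform bounds on $\mu(\Ch_t)$ of probably approximately correct (PAC) type appear in \citet{avelin}, \citet{sk}, \citet{hultberg} and \citet{cheng}. These concern times that ignore the test point. \citet{hegazy} show that covariate-dependent selection among conformal sets can destroy coverage, and restore it by restricting the selection rule. For a fixed score, the sequential permutation tests of \citet{fischer} can be inverted to give \eqref{eq:sim}. Closest to our algorithm are the nested sets of \citet{jazbec} for early-exit networks, the method of \citet{coins} for simultaneous coverage as features of the test unit are revealed, and the recursive calibration of \citet{yang}, which uses fresh folds and has a distribution-free coverage law. Our contribution is the efficiency theory for a growing training sample. To our knowledge, neither the rate under \eqref{eq:xtuc} nor the limits of adaptation were known. The polynomial loss contrasts with point estimation, where optional stopping usually costs at most a logarithm \citep{kg}.

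\paragraph{Notation and assumptions} Observations lie in $[0,1]^d\times\mathbb{R}$, and $\mu_X$ is the law of $X$. Procedures are jointly measurable. They may use $N$ and an independent random seed, which is then included in the filtration. We write $U_{j:n}$ for the $j$-th smallest of $n$ independent standard uniforms, with $U_{0:n}=0$, and $\phi,\Phi$ for the standard Normal density and CDF. The positive constants $c,C$ may change between lines and depend only on the fixed parameters of the problem. Statements about rates are for $N$ large enough.

\paragraph{Organization} Section~\ref{sec:alg} gives the algorithm and its coverage guarantee. Section~\ref{sec:oracle} gives an oracle inequality and a converse. Section~\ref{sec:minimax} derives the minimax rates, and Section~\ref{sec:adapt} treats adaptation. Section~\ref{sec:disc} discusses limitations, and Appendix~\ref{app} contains the proofs.

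\section{Online covariate-aware conformal prediction}\label{sec:alg}

As in \citet{sk}, we update the model on geometric epochs. Let $n_k=2^k$ for $k=0,\dots,K$, where $2n_K\le N$. An arbitrary learner turns $Z_1,\dots,Z_{n_k}$ into a score $S_k(z)>0$, with large values marking plausible points. Each epoch removes the least plausible part of the current set, in the manner of \citet{tukey}. Calibration points that fall in the region already removed count toward the quota, so the calibration errors of different epochs do not add up.

\begin{algorithm}[h]
\caption{Online XTUC prediction}\label{alg}
\begin{algorithmic}[1]
\Require A learner; ranks $j_k\in\{0,\dots,n_k\}$ for $k=0,\dots,K$.
\State Let $A_{-1}$ be the whole space.
\For{$k=0,\dots,K$, at time $2n_k$,}
\State Train $S_k$ on $Z_1,\dots,Z_{n_k}$.
\State Let $q_k$ be the $j_k$-th smallest of $S_k(Z_i)\mathbf 1\{Z_i\in A_{k-1}\}$, $n_k<i\le2n_k$ ($q_k=0$ if $j_k=0$).
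\State Set $A_k=A_{k-1}\cap\{z:S_k(z)\ge q_k\}$.
\EndFor
\State At every time $t$, report the most recent $A_k$ as $\Ch_t$.
\end{algorithmic}
\end{algorithm}

The ranks are specified through offsets $u_0,\dots,u_K$ that satisfy
\begin{equation}\label{eq:offsets}
u_k\ge u_K>0\ \text{ for all }k,\qquad\sum_{k=0}^K\frac1{n_k^2u_k^3}\le\frac{u_K}2 .
\end{equation}

\begin{theorem}\label{thm:valid}
Assume \eqref{eq:offsets}, and let $B_k\sim U_{j_k:n_k}$ be independent. Take $j_k=\lfloor(\alpha-u_k)_+(n_k+1)\rfloor$ for $k<K$, and let $j_K$ be the largest rank for which $\E[\max_{k\le K}B_k]\le\alpha$. This rank exists and is at least $\lfloor(\alpha-u_K)_+(n_K+1)\rfloor$. Algorithm~\ref{alg} then satisfies \eqref{eq:sim} for every learner and every $\mu$.

If each $S_k(Z)$ has no atoms given its training data, then $(1-\mu(A_k))_{k\le K}$ has the law of $(\max_{i\le k}B_i)_{k\le K}$, and $\E\mu(A_K)\le1-\alpha+1/(n_K+1)$.
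\end{theorem}
\begin{proof}
See Section~\ref{pf:valid}.
\end{proof}

As in group sequential testing \citep{lan}, the last rank is computed numerically, without data, so that it spends what remains of $\alpha$. The guarantee continues to hold after time $N$. The horizon is used only to tune $K$ and the offsets.

\section{Oracle inequalities for the width of prediction sets}\label{sec:oracle}

Suppose that $Y$ has conditional density $p(y\mid x)$. The set with coverage $1-\alpha$ and least expected width is $C^*=\{p\ge\lambda\}$, where $\mu(C^*)=1-\alpha$ \citep[cf.][]{lw}. Distribution-free sets must sometimes be unbounded in small samples, so we cap widths at a constant $W$. Define
\[
\ell_t(x)=\min\{\Leb(\Ch_t(x)),W\},\quad\ell^*(x)=\Leb(C^*(x)),\quad
\Ex_t=\E[\ell_t(X)-\ell^*(X)],\quad\Eb=\frac1N\sum_{t=1}^N\Ex_t .
\]
We use a two-sided margin condition of the kind common in level set estimation.
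\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} We have $\lambda W\ge2$. There are $M$ and $s_0\in(0,\lambda/2]$ such that $p\le M$ and, for all $x$ and all $\lambda-s_0\le a<b\le\lambda+s_0$,
\[
(b-a)/M\le\Leb\{y:a\le p(y\mid x)\le b\}\le M(b-a).
\]
\end{enumerate}

\begin{theorem}\label{thm:oracle}
Assume \ref{A1}. Run Algorithm~\ref{alg} as in Theorem~\ref{thm:valid}, with scores $S_k=\ph_k\in(0,M]$ that have no atoms, and let $e_k(x)=\sup_y|\ph_k(y\mid x)-p(y\mid x)|$. Then
\begin{equation}\label{eq:oracle}
\Eb\le C\bigg\{\frac1N\sum_{k=0}^Kn_ku_k+u_K^2+\sum_{k=0}^K\E\big(e_k(X)-cu_k\big)_+^2\bigg\}.
\end{equation}
In particular, suppose $\E e_k(X)^8\le Cn_k^{-8\gamma}$ for some $\gamma\in(0,1/2]$. Then $n_K\asymp N^{1/(1+\gamma)}$ and $u_k=2n_K^{-\gamma}(n_K/n_k)^{3/4}$ satisfy \eqref{eq:offsets} and give $\Eb\le CN^{-2\gamma/(1+\gamma)}$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:oracle}.
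\end{proof}

The last term of \eqref{eq:oracle} is not divided by $N$, because model errors that exceed the offset are never undone. The next theorem shows that this is unavoidable, whether or not the sets are nested. Call $T$ a \emph{width rule} if, for some fixed $t\le s\le N$ and some measurable function $w$,
\[
T=t\ \text{ if }\ \ell_t(X)\le w(X),\qquad T=s\ \text{ otherwise}.
\]

\begin{theorem}\label{thm:converse}
Assume \ref{A1}, and suppose that a procedure has coverage at least $1-\alpha$ under $\mu$ for every width rule. Then for all $t\le s\le N$ and $a>0$, we have $\Ex_t\ge0$ and
\begin{align}
a^2\,\P\big(\ell_t(X)\le\ell^*(X)-a\big)&\le C\Ex_s,\label{eq:weak}\\
\E|\ell_t(X)-\ell^*(X)|&\le\Ex_t+C\sqrt{\Ex_s}.\label{eq:L1}
\end{align}
\end{theorem}
\begin{proof}
See Section~\ref{pf:oracle}.
\end{proof}

By \eqref{eq:L1}, a procedure that is eventually accurate has excess width at time $t$ that is bounded below by an estimation error, rather than by its square.

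\section{Minimax rates}\label{sec:minimax}

From now on, fix $\alpha\in(0,1/5]$, $z_\alpha=\Phi^{-1}(1-\alpha/2)$, $W\ge4/\phi(z_\alpha)$ and $H\ge5$. Let $\cP_\beta$ be the class of distributions under which $X$ is uniform and
\[
Y\mid X=x\ \sim\ \mathcal N(m(x),\sigma^2(x)),\qquad1\le\sigma^2\le4,\qquad\|m\|_{C^\beta},\ \|\sigma^2\|_{C^\beta}\le H,
\]
where $\|\cdot\|_{C^\beta}$ is the H\"older norm. Our procedures are valid for all distributions, and this class serves to measure their efficiency.

\begin{theorem}\label{thm:main}
For every $\beta>0$ and $d\ge1$,
\[
cN^{-2\beta/(3\beta+d)}\le\inf\,\sup_{\mu\in\cP_\beta}\Eb\le CN^{-2\beta/(3\beta+d)},
\]
where the infimum is over procedures that satisfy \eqref{eq:xtuc} for every distribution. Algorithm~\ref{alg} attains the upper bound. The lower bound holds even if coverage is required only for width rules and only on $\cP_\beta$.
\end{theorem}

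\begin{theorem}\label{thm:blind}
Let $\gamma=\beta/(2\beta+d)$. If \eqref{eq:xtuc} is replaced by \eqref{eq:fixed}, the minimax value has order $N^{-2\gamma}$. If it is replaced by \eqref{eq:tuc}, the minimax value is $N^{-\min\{2\gamma,2/3\}+o(1)}$.
\end{theorem}

The proofs are in Sections~\ref{pf:main} and~\ref{pf:blind}. The fixed-time rate reflects the known second-order effect of estimation error on width \citep{lei18}, and we include it for comparison.

The tuning must depend on $N$. Suppose a single procedure satisfied \eqref{eq:xtuc} for all $N$ and had $\Eb\to0$ under both $\sigma\equiv1$ and $\sigma\equiv2$, with $m\equiv0$. By \eqref{eq:weak}, $\ell_t(X)\ge4z_\alpha$ almost surely under the second law. By absolute continuity the same holds under the first, where $\ell^*=2z_\alpha$, and this is a contradiction. Starting from \eqref{eq:blindlow} below, the argument also applies to \eqref{eq:tuc}. The TUC guarantees stated by \citet{sk} therefore cannot hold together with convergence to the oracle. (The proof of their Lemma~1 drops a time-dependent weight from inside an expected maximum.) We do not use those guarantees, and their PAC results are unaffected.

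\section{Adaptation to unknown smoothness}\label{sec:adapt}

At a fixed time, split conformal prediction inherits whatever adaptivity its learner has. Under \eqref{eq:xtuc}, no method can do so in general. For $\beta_1<\beta_2$, define
\[
r_i=\frac{2\beta_i}{3\beta_i+d},\qquad
\psi=\min\Big\{\frac{4\beta_1}{2\beta_1+d},\ \frac{4\beta_1+d}{2\beta_1+2d}\Big\},\qquad
r=\min\{r_1,\,(1-r_2)\psi\}.
\]

\begin{theorem}\label{thm:adapt}
Let $d/4\le\beta_1<\beta_2$.
\begin{enumerate}[label=(\alph*)]
\item If a procedure is valid for width rules on $\cP_{\beta_1}$ and has $\sup_{\cP_{\beta_2}}\Eb\le N^{-r_2+o(1)}$, then $\sup_{\cP_{\beta_1}}\Eb\ge N^{-r-o(1)}$.
\item There is a procedure that satisfies \eqref{eq:sim} for every distribution and has both $\sup_{\cP_{\beta_2}}\Eb\le N^{-r_2+o(1)}$ and $\sup_{\cP_{\beta_1}}\Eb\le N^{-r+o(1)}$.
\end{enumerate}
Hence one procedure attains both minimax exponents if and only if
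\[
\beta_2\le\begin{cases}4\beta_1+d&\text{if }\beta_1\le d/2,\\(8\beta_1^2+3\beta_1d+d^2)/(5\beta_1-d)&\text{if }\beta_1>d/2.\end{cases}
\]
\end{theorem}
\begin{proof}
See Section~\ref{pf:adapt}. The idea is that efficiency on the smooth class forces the margin to shrink quickly, so rough features that cannot yet be detected cause permanent damage. The hardest features are dense when $\beta_1\le d/2$ and sparse otherwise.
\end{proof}

For example, when $d=\beta_1=1$, adaptation is possible exactly up to $\beta_2=3$. This parallels the range $\beta_2\le2\beta_1$ for honest $L^2$ confidence balls \citep{cailow,rvdv}, and we borrow from that literature the idea of estimating a squared bias.

\section{Discussion}\label{sec:disc}

Letting the analyst look at the set that will be reported changes time-uniform prediction substantially. The sets are in effect nested, the optimal exponent drops, and adaptation is possible only over a bounded range. The optimal method also stops updating after about $N^{(2\beta+d)/(3\beta+d)}$ observations, a vanishing fraction of the stream.

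Our results are theoretical, and we have not optimized constants. The minimax statements concern a Gaussian class with uniform design, although Theorems~\ref{thm:valid}--\ref{thm:converse} are more general. We leave open the $N^{o(1)}$ factors in Theorems~\ref{thm:blind} and~\ref{thm:adapt}, adaptation when $\beta_1<d/4$, and adaptation over a continuum of smoothness levels.

\appendix
\section{Proofs of the main results}\label{app}

\subsection{Proof of Proposition~\ref{prop:equiv}}\label{pf:equiv}

We combine the first-failure argument for confidence sequences \citep{howard} with the resampling argument of \citet{barber}. Let $\mu'$ be the empirical distribution of $n$ independent draws from $\mu$. Their covariates are almost surely distinct, so under $\mu'$ we have $Y=f(X)$ for a measurable $f$. The first $t$ with $f(X)\notin\Ch_t(X)$, or $N$ if there is none, is a stopping time allowed in \eqref{eq:xtuc}. Hence \eqref{eq:sim} holds under $\mu'$.

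Now average over $\mu'$. With probability at least $1-N(N+1)/(2n)$, the $N+1$ draws from $\mu'$ have distinct indices, and given this event they are IID from $\mu$. Letting $n\to\infty$ gives \eqref{eq:sim} under $\mu$. For the converse, note that every $\Ch_t$ contains $\bigcap_{s\le N}\Ch_s$.\qed

\subsection{Proof of Theorem~\ref{thm:valid}}\label{pf:valid}

We have $\P(U_{j:n}>v)=\P(\mathrm{Bin}(n,v)\le j-1)$, and $\E U_{j:n}=j/(n+1)$ lies in $[(j-1)/n,j/n]$. Hoeffding's inequality therefore gives
\begin{equation}\label{eq:beta}
\P\big(\pm(B_k-\E B_k)>v\big)\le e^{-2n_kv^2},\qquad v>0.
\end{equation}
First use $\lfloor(\alpha-u_K)_+(n_K+1)\rfloor$ as the last rank. If all ranks vanish, then $\max_kB_k=0$. Otherwise $u_K<\alpha$, and $\E B_k\le\alpha-u_k$ whenever $j_k\ge1$, so
\[
\max_kB_k\le\alpha-u_K/2+\sum_k(B_k-\E B_k-u_k/2)_+ .
\]
By \eqref{eq:beta}, the $k$-th summand has mean at most $e^{-n_ku_k^2/2}/(2n_ku_k)\le n_k^{-2}u_k^{-3}$. Thus \eqref{eq:offsets} gives $\E\max_kB_k\le\alpha$, which proves the claims about $j_K$. Raising the last rank by one increases $\E\max_kB_k$ by at most $1/(n_K+1)$, where we set $U_{n+1:n}=1$. The maximal rank therefore satisfies $\E\max_kB_k\ge\alpha-1/(n_K+1)$.

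Next, condition on everything up to time $n_k$, which fixes $S_k$ and $A_{k-1}$. Let $F$ be the CDF of $S_k(Z)\mathbf 1\{Z\in A_{k-1}\}$. The randomized probability integral transforms of the $n_k$ calibration values are IID uniform. Let $B_k$ be the $j_k$-th smallest of them. It is independent of the past, and $F(q_k-)\le B_k\le F(q_k)$.

If $q_k>0$, then $1-\mu(A_{k-1})\le1-\mu(A_k)=F(q_k-)$. If $q_k=0$, then $A_k=A_{k-1}$ and $B_k\le F(0)=1-\mu(A_{k-1})$. In both cases,
\begin{equation}\label{eq:rec}
1-\mu(A_k)\le\max\{1-\mu(A_{k-1}),B_k\}\quad\text{and}\quad\mu(S_k<q_k)\le B_k .
\end{equation}
The first inequality is an equality if $S_k(Z)$ has no atoms. Every reported set contains $A_K$, so the theorem follows by induction on $k$.\qed

\subsection{Proofs of Theorems~\ref{thm:oracle} and~\ref{thm:converse}}\label{pf:oracle}

Both results rest on two deterministic lemmas. For a set $A$ with capped width $\ell_A(x)$, define
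\[
\Delta_A(x)=\lambda\{\ell_A(x)-\ell^*(x)\}-\{\mu(A\mid x)-\mu(C^*\mid x)\}.
\]
If $A$ is random and conditionally independent of $Y$ given $X$, then
\begin{equation}\label{eq:identity}
\lambda\,\E[\ell_A(X)-\ell^*(X)]=\P(Y\in A(X))-(1-\alpha)+\E\Delta_A(X).
\end{equation}

\begin{lemma}\label{lem:delta}
Under \ref{A1}, $\Delta_A(x)\ge c\{\ell_A(x)-\ell^*(x)\}^2$. If $\{p(\cdot\mid x)\ge\lambda+s\}\subseteq A(x)\subseteq\{p(\cdot\mid x)\ge\lambda-s\}$, then $\Delta_A(x)\le Cs^2$.
\end{lemma}

\begin{lemma}\label{lem:sets}
Assume \ref{A1}. Let $A=\bigcap_{k\in I}\{\ph_k\ge q_k\}$, where $I$ is finite and nonempty and $q_k\in[0,M]$. Suppose $\mu(\ph_k<q_k)\le\alpha-u_k+b_k$ with $u_k\in[0,1]$ and $b_k\ge0$. Then both $\int\Delta_A\,d\mu_X$ and $(\max_kq_k-\lambda)^2$ are at most
\[
C\Big\{(\mu(A)-1+\alpha)_+^2+\sum_{k\in I}(b_k-cu_k)_+^2+\sum_{k\in I}\int(e_k-cu_k)_+^2\,d\mu_X\Big\}.
\]
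\end{lemma}

For a single level set $A=\{\ph\ge q\}$ with error function $e$, take $u=0$ to obtain
\begin{equation}\label{eq:single}
\int\Delta_A\,d\mu_X+(q-\lambda)^2\le C\Big\{(\mu(A)-1+\alpha)^2+\int e^2\,d\mu_X\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We may assume $u_K\le1$, since $\Eb\le W$. Condition \eqref{eq:offsets} implies $u_k\ge n_k^{-1/2}$. Let $\Gamma$ be the sum of the last two terms in the braces of \eqref{eq:oracle}.

Suppose $j_k\ge1$, and apply Lemma~\ref{lem:sets} to $A_k$ with $I=\{i\le k:j_i\ge1\}$. By \eqref{eq:rec} we may take $b_i=|B_i-\E B_i|$ for $i<K$, and $b_K=|B_K-\E B_K|+u_K$. Use $(v-a)_+^2\le v^8/a^6$, then \eqref{eq:beta} and \eqref{eq:offsets}, to get
\[
\sum_{i\in I}\E(b_i-cu_i)_+^2\le Cu_K^2+C\sum_i(n_i^{-2}u_i^{-3})^2\le Cu_K^2 .
\]
Also $\mu(A_k)-1+\alpha\le\alpha-B_k$ and $\E(\alpha-B_k)_+^2\le Cu_k^2$. Hence $\E\Delta_{A_k}(X)\le C(u_k^2+\Gamma)$.

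By \eqref{eq:identity}, the excess width of $A_k$ is at most $C(u_k+\Gamma)$. For $k=K$ it is at most $C\Gamma$, because $\E\mu(A_K)-1+\alpha\le1/(n_K+1)\le u_K^2$. If instead $j_k=0$, then $u_k\ge\alpha-1/(n_k+1)\ge\alpha-u_k$, and the same bounds hold because widths are capped. For $0\le k<K$ the set $A_k$ is reported $2n_k$ times. The set $A_{-1}$ is reported once, and $n_0u_0\ge1$. Summing over time proves \eqref{eq:oracle}.

For the last claim, write $n=n_K$. Since $\sum_{i\ge0}2^{-i/4}<8$ and $\gamma\le1/2$,
\[
\sum_kn_k^{-2}u_k^{-3}=\tfrac18n^{3\gamma-2}\sum_k(n_k/n)^{1/4}\le n^{-\gamma}=u_K/2 .
\]
Moreover, $\sum_kn_ku_k\le Cn^{1-\gamma}$, and
\[
\sum_k\E(e_k(X)-cu_k)_+^2\le C\sum_kn_k^{-8\gamma}u_k^{-6}\le Cn^{-2\gamma}\sum_k(n_k/n)^{9/2-8\gamma}\le Cn^{-2\gamma}.
\]
Thus $\Eb\le C(n^{1-\gamma}/N+n^{-2\gamma})\le CN^{-2\gamma/(1+\gamma)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
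By \eqref{eq:identity} and Lemma~\ref{lem:delta}, any time $T$ with valid coverage satisfies
\begin{equation}\label{eq:quad}
\E\{\ell_T(X)-\ell^*(X)\}^2\le C\,\E[\ell_T(X)-\ell^*(X)].
\end{equation}
Fixed times are width rules, so $\Ex_t\ge0$. Now take $w=\ell^*-a$, and let $\pi=\P(\ell_t(X)\le w(X))$. Apply \eqref{eq:quad} at the resulting $T$ and at $s$, together with the Cauchy--Schwarz inequality:
\[
0\le\E[\ell_T(X)-\ell^*(X)]\le-a\pi+\Ex_s+\sqrt{C\pi\Ex_s}.
\]
So either $a\pi\le2\Ex_s$ or $a^2\pi\le4C\Ex_s$. Since $\pi=0$ for $a>W$, both cases give \eqref{eq:weak}. Integrating $\min\{1,C\Ex_s/a^2\}$ over $a$ gives $\E(\ell^*(X)-\ell_t(X))_+\le C\sqrt{\Ex_s}$. The identity $|v|=v+2(-v)_+$ then yields \eqref{eq:L1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delta}]
Note that $\lambda\ell^*(x)\le\mu(C^*\mid x)\le1$, so $v:=|\ell_A(x)-\ell^*(x)|\le W$. If $\Leb(A(x))>W$, then $\Delta_A(x)\ge\lambda W-1\ge1\ge v^2/W^2$. Otherwise,
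\[
\Delta_A(x)=\int_{A(x)\triangle C^*(x)}|p(y\mid x)-\lambda|\,dy .
\]
The domain of integration has measure at least $v$. With $s'=v\min\{s_0/W,1/(4M)\}$, the set $\{|p-\lambda|\le s'\}$ has measure at most $v/2$. Hence $\Delta_A(x)\ge s'v/2$.

For the upper bound, the integral always dominates $\Delta_A(x)$, and it is at most $2Ms^2$ if $s\le s_0$. If $s>s_0$, use $\Delta_A(x)\le\lambda W+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
A bar denotes integration against $\mu_X$. Let $F_x(w)=\mu(p<\lambda+w\mid x)$, so that $\bar F(0)=\alpha$. By \ref{A1}, all slopes of $F_x$ on $[-s_0,s_0]$ lie in $[c,C]$. In particular, $|F_x(w\pm e)-F_x(w)|\le Ce$ for $|w|\le s_0/2$ and every $e\ge0$.

Put $w_k=q_k-\lambda\in[-M,M]$. We claim that
\begin{equation}\label{eq:wk}
w_k\le C(b_k+\bar e_k)-cu_k .
\end{equation}
This is clear if $w_k<-s_0/2$. Otherwise, the inclusion $\{p<q_k-e_k\}\subseteq\{\ph_k<q_k\}$ gives
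\[
\bar F(\min\{w_k,s_0/2\})-\bar F(0)\le\zeta:=b_k+C\bar e_k-u_k .
\]
So $w_k\le c\zeta$ if $\zeta\le0$, and $w_k\le C\zeta$ if $\zeta>0$. Either bound implies \eqref{eq:wk}.

Let $w^*=\max_kw_k$ and $G(x)=\max_k(w_k/2+e_k(x))_+$. Then $w_k+e_k\le w^*/2+G$ for every $k$. At an index attaining $w^*$, we have $w_k-e_k\ge3w^*/2-G$. Therefore
\begin{equation}\label{eq:sandwich}
\{p\ge\lambda+w^*/2+G\}\subseteq A\subseteq\{p\ge\lambda+3w^*/2-G\}.
\end{equation}
If $w^*\ge0$, then $w^*\le2\bar G$. If $w^*<0$, the first inclusion gives
\[
1-\mu(A)\le\bar F(\max\{w^*,-s_0\}/2)+C\bar G\le\alpha-c|w^*|+C\bar G .
\]
In both cases $|w^*|\le C\{\bar G+(\mu(A)-1+\alpha)_+\}$. By \eqref{eq:sandwich} and Lemma~\ref{lem:delta}, $\Delta_A\le C(|w^*|+G)^2$. Finally, \eqref{eq:wk} gives, with a smaller $c$,
\[
G(x)^2\le C\sum_k\big\{(b_k-cu_k)_+^2+(\bar e_k-cu_k)_+^2+(e_k(x)-cu_k)_+^2\big\}.
\]
Integrate, and apply Jensen's inequality to $\bar G^2$ and to the middle term.
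\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Let $\gamma=\beta/(2\beta+d)$, so that $2\gamma/(1+\gamma)=2\beta/(3\beta+d)$.

\paragraph{The margin condition.} For $s\sigma(x)<\phi(0)$, the set $\{p(\cdot\mid x)\ge s\}$ has length $2\sigma\phi^{-1}(s\sigma)$ and miscoverage $2\Phi(-\phi^{-1}(s\sigma))$, where $\phi^{-1}$ is the positive inverse. The miscoverage increases with $s\sigma$, so $\phi(z_\alpha)/2\le\lambda\le\phi(z_\alpha)$. Since $z_\alpha>1.28$, we have $\lambda\sigma<0.36$, while $\phi(0)>0.39$. The derivative of the length in $s$ is therefore bounded and bounded away from zero near $\lambda$. Hence \ref{A1} holds uniformly on $\cP_\beta$.

\paragraph{Upper bound.} For dyadic $h\le1$, let $\Pi_h$ be the $L^2$ projection onto functions that are polynomials on each dyadic cube of side $h$. The degree is fixed and exceeds every smoothness level considered. The kernel $\mathcal K_h(x,x')$ of $\Pi_h$ is $O(h^{-d})$ and vanishes unless $x$ and $x'$ share a cube.

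Let $V=(Y,Y^2)$ and $\theta(x)=\E[V\mid X=x]=(m,m^2+\sigma^2)(x)$. From $n$ observations, form $\widehat\theta(x)=n^{-1}\sum_i\mathcal K_h(x,X_i)V_i$. Let $\widehat m$ be $\widehat\theta_1$ clipped to $[-H,H]$, let $\widehat\sigma^2$ be $\widehat\theta_2-\widehat m^2$ clipped to $[1,4]$, and let $\ph$ be the corresponding Normal density. This score is positive and bounded, and it has no atoms on $\cP_\beta$. With $\xi=\min\{1,|\widehat\theta-\Pi_h\theta|\}$, we have for every $q\ge2$
\begin{equation}\label{eq:learner}
e\le C(\xi+|\theta-\Pi_h\theta|),\qquad\|\theta-\Pi_h\theta\|_\infty\le Ch^\beta,\qquad\E\xi(x)^q\le C_q(nh^d)^{-q/2}.
\end{equation}
These follow, in order, from Lipschitz continuity of the Normal density in its parameters, Taylor's theorem, and Rosenthal's inequality. The last bound is trivial if $nh^d<1$. Taking $h\asymp n_k^{-1/(2\beta+d)}$ in epoch $k$ gives $\E e_k(X)^q\le C_qn_k^{-q\gamma}$. Theorems~\ref{thm:valid} and~\ref{thm:oracle} now give the upper bound.

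\paragraph{Lower bound.} Fix a smooth $g$ supported in $(0,1)^d$ with $\int g=0$ and $\max|g|=1$. For an integer $1/h$, divide $[0,1]^d$ into $h^{-d}$ cubes, and let $g_j$ be the copy of $g$ on cube $j$, with the same height. For $\omega\in\{-1,0,1\}^{h^{-d}}$, let $f_\omega=\sum_j\omega_jg_j$. Let $\mu_\omega$ have $m=0$ and $\sigma^2=2(1+af_\omega)$, where $a=c_0h^\beta$. For a small $c_0\le1/2$, all these laws belong to $\cP_\beta$.

Since $\int f_\omega=0$, Taylor expansion of the miscoverage shows that the oracle threshold differs from that of $\mu_0$ by $O(a^2)$. At $\mu_0$, the derivative of $2\sigma\phi^{-1}(\lambda\sigma)$ in $\sigma$ is $2(z_\alpha-1/z_\alpha)>0$. Hence, uniformly in $x$ and $\omega$,
\begin{equation}\label{eq:expansion}
\ell^*_\omega(x)=\ell^*_0+\kappa af_\omega(x)+O(a^2),\qquad\kappa>0 .
\end{equation}
Restrict to sign vectors $\omega$, and take $h\asymp n^{-1/(2\beta+d)}$. Flipping one sign changes $\kappa af_\omega$ by order $ah^d$ in $L^1$. It changes the law of $n$ observations by $O(na^2h^d)=O(1)$ in Kullback--Leibler divergence. By Assouad's lemma \citep[Theorem~2.12]{tsybakov}, every estimator $\widetilde\ell$ based on $n$ observations satisfies, for large $n$,
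\begin{equation}\label{eq:assouad}
\max_\omega\E_\omega|\widetilde\ell(X)-\ell^*_\omega(X)|\ge ca-O(a^2)\ge cn^{-\gamma}.
\end{equation}

Consider a procedure that is valid for width rules on $\cP_\beta$, and let $\rho=\sup_{\cP_\beta}\Eb$. All $\Ex_t$ are nonnegative, so for each $\mu$ some $s\in[N/2,N]$ has $\Ex_s\le2\Eb$. Thus
\begin{equation}\label{eq:replace}
\text{for }t\le N/2,\text{ the bounds \eqref{eq:weak} and \eqref{eq:L1} hold with $\Eb$ in place of }\Ex_s .
\end{equation}
Apply \eqref{eq:assouad} to $\widetilde\ell=n^{-1}\sum_{t\le n}\ell_t$, with $n=\lceil N^{1/(1+\gamma)}\rceil$. This gives
\[
cn^{-\gamma}\le N\rho/n+C\sqrt\rho .
\]
Therefore $\rho\ge c\min\{n^{1-\gamma}/N,\,n^{-2\gamma}\}\ge cN^{-2\gamma/(1+\gamma)}$.\qed

\subsection{Proof of Theorem~\ref{thm:blind}}\label{pf:blind}

\paragraph{Fixed times.} In each epoch, use ordinary split conformal prediction with the score $\ph_k$ of Section~\ref{pf:main}. By \eqref{eq:beta}, \eqref{eq:identity} and \eqref{eq:single}, the excess width is $O(n_k^{-2\gamma})$, and the time average is $O(N^{-2\gamma})$. For the lower bound, apply \eqref{eq:assouad} to $N^{-1}\sum_t\ell_t$. By \eqref{eq:quad}, its risk is at most $C\Eb^{1/2}$.

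\paragraph{Lower bound under \eqref{eq:tuc}.} The bound $cN^{-2\gamma}$ still applies. Let $L_t=\int\ell_t$ and $L^*=\int\ell^*$. Choose whichever of $t$ and $s$ has the smaller $L$. This time has valid coverage, so \eqref{eq:quad} gives $\E\min\{L_t,L_s\}\ge L^*$. Since $\min\{v,v'\}\le|v'|-(-v)_+$,
\begin{equation}\label{eq:blindlow}
\E(L^*-L_t)_+\le\E|L_s-L^*|\le C\sqrt{\Ex_s}.
\end{equation}
As before, $n^{-1}\sum_{t\le n}L_t$ then estimates $L^*$ with error at most $N\rho/n+C\sqrt\rho$. Le Cam's two-point bound, with constant variances $2$ and $2+n^{-1/2}$, shows that the error is at least $cn^{-1/2}$. Taking $n\asymp N^{2/3}$ gives $\rho\ge cN^{-2/3}$.

\paragraph{Construction under \eqref{eq:tuc}.} We fix the coverage level near time $N^{2/3}$, and afterwards calibrate each new set against the previous one. Earlier models serve as control variates, as in \citet{mhammedi}.

Let $\Lambda=N^\eta$ for a small $\eta>0$, and let $\gamma'=\min\{\gamma,1/3\}$. Call an event \emph{likely} if it fails with probability $O(N^{-q})$ for every $q$, uniformly over the distributions under discussion. In this subsection only, $n_k=3^k$, and epochs continue while $3n_k\le N$. The first $n_k$ observations train $\ph_k$, the next $n_k$ form a screening block, and the next $n_k$ form a calibration block. We break ties with an independent uniform attached to each point. Reporting all tied points can only increase coverage, and there are no ties on $\cP_\beta$.

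Choose $K$ with $n_K\asymp N^{2/3}$. For $k>K$, put $\delta_k=\Lambda n_k^{-\gamma'}$ and $\tau_k=\Lambda n_k^{-(1+\gamma')/2}$. Then $\tau:=\sum_{k>K}\tau_k\le C\Lambda n_K^{-1/2}$. Let $A_k=\{\ph_k\ge q_k\}$, where $q_k$ is the $j_k$-th smallest calibration score and
\[
j_k=\begin{cases}\lfloor(\alpha-\tau-\Lambda n_k^{-1/2})_+(n_k+1)\rfloor&\text{if }k<K,\\
\lfloor(\alpha-\tau-1/N)(n_K+1)\rfloor&\text{if }k=K,\\
J_k+\lfloor n_k\tau_k\rfloor&\text{if }k>K.\end{cases}
\]
Here $J_k$ counts the calibration points outside $A_{k-1}$. The set $A_k$ is the whole space if $j_k=0$, and is empty if $j_k>n_k$. For $k>K$, we update only if some level set of $\ph_k$ disagrees with $A_{k-1}$ on at most a fraction $\delta_k$ of the screening block. Otherwise we keep $A_k=A_{k-1}$. Write $\nu_k=1-\mu(A_k)$.

\paragraph{Validity.} Let $\mu$ be arbitrary. For $k>K$, condition on everything before the calibration block, and suppose that we update. Let $J^+$ count the points outside $A_{k-1}$ among the calibration points and $Z$, so that $J^+-1\le J_k\le J^+$. The rank of the score of $Z$ among these $n_k+1$ points is uniform and independent of the symmetric statistic $J^+$. The point $Z$ is missed exactly when this rank is at most $j_k$. Since $J^+\sim\mathrm{Bin}(n_k+1,\nu_{k-1})$, the conditional mean of $\nu_k$ satisfies
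\begin{equation}\label{eq:transfer}
\E\min\Big\{1,\frac{J^++n_k\tau_k-2}{n_k+1}\Big\}\le\E\nu_k\le\nu_{k-1}+\tau_k .
\end{equation}

The sets $\{\ph_k\ge q\}\triangle A_{k-1}$ form a class of VC dimension at most one. So it is likely that all screening frequencies are within $\delta_k/2$ of their probabilities. An update then implies that some level set is within $2\delta_k$ of $A_{k-1}$ in $\mu$-measure. The level set $D$ with $\mu(D)=\mu(A_{k-1})$ is therefore within $4\delta_k$.

The event $\nu_k<\nu_{k-1}$ requires at least $J_k+\lfloor n_k\tau_k\rfloor$ calibration points outside $D$. That count minus $J_k$ is a sum of $n_k$ centered IID terms in $[-1,1]$, each with variance at most $4\delta_k$. Bernstein's inequality bounds the probability by $\exp(-cn_k\tau_k^2/\delta_k)=e^{-c\Lambda}$. By \eqref{eq:beta}, it is also likely that $\nu_k\le\nu_K$ for all $k<K$.

Thus, with probability at least $1-1/N$, the last $\nu_k$ is the largest. By \eqref{eq:transfer}, $\E\max_k\nu_k\le\E\nu_K+\tau+1/N\le\alpha$, which is \eqref{eq:tuc}.

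\paragraph{Efficiency.} Let $\mu\in\cP_\beta$. By the Hoeffding and Dvoretzky--Kiefer--Wolfowitz inequalities, it is likely that $|\nu_k-\nu_{k-1}|\le C\Lambda n_k^{-1/2}$ for all $k>K$. Hence it is likely that $|\nu_k-\alpha|\le C\Lambda n_K^{-1/2}$ for all $k\ge K$. By \eqref{eq:learner}, it is also likely that $\int e_k^2\le\Lambda n_k^{-2\gamma}$ for all $k$.

On these events, argue by induction on $k>K$. By \eqref{eq:single}, $|q_{k-1}-\lambda|\le s_0/2$, and so
\[
\mu\big(\{\ph_k\ge q_{k-1}\}\triangle A_{k-1}\big)\le\mu\big(|p-q_{k-1}|\le e_k+e_{k-1}\big)\le C\int(e_k+e_{k-1})\le\delta_k/2 .
\]
It is therefore likely that every update takes place. When $\nu_{k-1}\le1/2$, Chebyshev's inequality shows that the left side of \eqref{eq:transfer} is at least $\nu_{k-1}+\tau_k-C/n_k$. It follows that $\alpha-\E\nu_k\le\sum_{l>k}\tau_l+C/n_K$ for $k\ge K$.

Now use \eqref{eq:identity}, \eqref{eq:single} and $(1+\gamma')/2\ge2\gamma'$. The excess width of $A_k$ is at most $C\Lambda^2(n_k^{-2\gamma'}+1/n_K)$ for $k\ge K$, and at most $C(\Lambda n_k^{-1/2}+n_k^{-2\gamma})$ for $k<K$. The time average is $O(\Lambda^2N^{-2\gamma'})$, and $\eta$ is arbitrarily small.\qed

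\subsection{Proof of Theorem~\ref{thm:adapt}}\label{pf:adapt}

The final assertion of the theorem is the inequality $(1-r_2)\psi\ge r_1$, solved for $\beta_2$.

\paragraph{Part (a).} By Theorem~\ref{thm:main}, we may assume $(1-r_2)\psi<r_1$. Let $R=N^{1-r_2+\eta}$, with $\eta>0$ so small that $R^{-\psi}\ge N^{-r_1}$ and $R/N=o(N^{-r_1})$. We use the laws $\mu_\omega$ of Section~\ref{pf:main}, with $a=c_0h^{\beta_1}$. Since $\mu_0\in\cP_{\beta_2}$, we have $N\Eb(\mu_0)=o(R)$.

Set $\pi=1$ if $\beta_1\le d/2$, and $\pi=h^{d/2}$ otherwise. Let $n=\lfloor h^{-d/2}/(\pi a^2)\rfloor$, and choose $h$ so that $na\asymp R$. In the first case $a\asymp R^{-2\beta_1/(2\beta_1+d)}$, and in the second $a\asymp R^{-\beta_1/(\beta_1+d)}$. In both cases,
\[
\pi a^2\asymp R^{-\psi},\qquad R/N=o(a^2),\qquad n=o(N).
\]
Some $t\le n$ has $\Ex_t(\mu_0)\le N\Eb(\mu_0)/n=o(a)$. By \eqref{eq:replace},
\begin{equation}\label{eq:null}
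\E_0|\ell_t(X)-\ell_0^*|=o(a).
\end{equation}

We transfer this to the alternatives by the second moment method \citep{ingster}. Draw the $\omega_j$ independently, equal to $\pm1$ with probability $\pi/2$ each and to $0$ otherwise. A Gaussian integral, and the bound $(1-v)^{-1/2}\le1+v/2+v^2$ for $|v|\le1/4$, give
\[
\int\frac{d\mu_\omega\,d\mu_{\omega'}}{d\mu_0}=\int(1-a^2f_\omega f_{\omega'})^{-1/2}dx
\le\exp\Big\{a^2h^d\sum_j\big(\tfrac12\|g\|_2^2\,\omega_j\omega_j'+a^2|\omega_j\omega_j'|\big)\Big\}.
\]
Let $Q$ be the mixture law of $Z_1,\dots,Z_t$, given the value of any one coordinate of $\omega$. Put $b=na^2h^d\le h^{d/2}/\pi\le1$. Raise the last display to the power $t$ and average over independent $\omega,\omega'$ to get
\[
\int\Big(\frac{dQ}{d\mu_0^t}\Big)^2d\mu_0^t\le e^2\big\{1+\pi^2(e^{ba^2}\cosh b-1)\big\}^{h^{-d}}\le\exp\{2+C\pi^2h^{-d}(b^2+ba^2)\}\le C .
\]
The last step uses $\pi^2h^{-d}b^2\le1$ and $\pi^2h^{-d}ba^2\le a^2h^{-d/2}\le1$. The latter holds because $\beta_1\ge d/4$.

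The set of $x$ with $\max_j|g_j(x)|\ge1/2$ has a fixed measure $c_g>0$. For each such $x$, the event $f_\omega(x)\ge1/2$ has prior probability $\pi/2$ and fixes one coordinate. On this event, \eqref{eq:expansion} gives $\ell_\omega^*(x)\ge\ell_0^*+\kappa a/3$. Given this event, Cauchy--Schwarz bounds the probability that $\ell_t(x)>\ell_0^*+\kappa a/6$ by $C\,\P_0(\ell_t(x)>\ell_0^*+\kappa a/6)^{1/2}$. By \eqref{eq:null}, this bound integrates to $o(1)$ over $x$. Hence some $\omega$ satisfies
\[
\P_\omega\big(\ell_t(X)\le\ell_\omega^*(X)-\kappa a/6\big)\ge(c_g-o(1))\,\pi/2 .
\]
By \eqref{eq:weak} and \eqref{eq:replace}, $\Eb(\mu_\omega)\ge c\pi a^2\asymp R^{-\psi}$. Let $\eta\downarrow0$.

\paragraph{Part (b): construction.} Run Algorithm~\ref{alg} on the even-indexed observations. The first $n_k$ odd-indexed observations determine the score and offset of epoch $k$, and whether it is the last epoch. Conditionally on all odd-indexed observations, Theorems~\ref{thm:valid} and~\ref{thm:oracle} then apply, with epochs twice as long, provided that \eqref{eq:offsets} holds.

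Let $\Lambda=N^\eta$, $\epsilon_i=N^{-r_i/2}$, $R_i=N\epsilon_i^2$, and $\epsilon=N^{-r/2}=\max\{\epsilon_1,R_2^{-\psi/2}\}$. \emph{Plan $i$} uses the offset $u_k=\Lambda R_i/n_k$ and the estimator of Section~\ref{pf:main} with dyadic bandwidth $h_i\asymp\epsilon_i^{1/\beta_i}$. It ends at the first $k$ with $R_i/n_k\le\epsilon_i$.

Put $v_k=R_2/n_k$, and choose dyadic $\widetilde h_k\asymp\min\{1,v_k\}^{1/\beta_1}$. Let $v^*=R_2^{-\beta_1/(\beta_1+d)}$. Then $v^*\ge\epsilon$, because $R_2\le R_1$, $\epsilon_1=R_1^{-\beta_1/(\beta_1+d)}$ and $\psi\ge2\beta_1/(\beta_1+d)$. We follow Plan 2 with two changes.
\begin{enumerate}[label=(\roman*)]
\item While $v_k>v^*$, use the bandwidth $\widetilde h_k$.
\item While $\epsilon/2<v_k\le v^*$, first compute an estimate $\widehat Q_k$ of $Q_k=\|(\Pi_{\min\{\widetilde h_k,h_2\}}-\Pi_{h_2})\theta\|_2^2$. If $\widehat Q_k>\Lambda\epsilon^2$, follow Plan 1 from this epoch on.
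\end{enumerate}

To define $\widehat Q_k$, note that the operator in (ii) is a projection of rank $O(\widetilde h_k^{-d})$. Let $\mathcal K$ be its kernel. On $n'$ observations, the U-statistic with kernel $\mathcal K(X_i,X_j)\langle V_i,V_j\rangle$ is unbiased for $Q_k$, with variance at most $C(Q_k/n'+\widetilde h_k^{-d}/n'^2)$. In the range (ii),
\[
\widetilde h_k^{-d/2}/n_k\asymp v_k^{1-d/(2\beta_1)}/R_2\le C\epsilon^2 .
\]
Indeed, the middle expression is monotone in $v_k$, and the bounds at $v_k=\epsilon$ and $v_k=v^*$ follow from the first and second terms in $\psi$, respectively. Let $\widehat Q_k$ be the median of the U-statistics over $\lceil C\log N\rceil$ equal blocks. By the Chebyshev and Hoeffding inequalities, on either class and with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:test}
|\widehat Q_k-Q_k|\le Q_k/2+C\epsilon^2\log N\quad\text{for all $k$ in the range (ii)}.
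\end{equation}

\paragraph{Part (b): validity.} If the run ends on Plan $i$, then $u_K\in(\Lambda\epsilon_i/2,\Lambda\epsilon_i]$. Offsets before a switch exceed $\Lambda\epsilon\ge\Lambda\epsilon_1$, so $u_k\ge u_K$ in every case. Also $n_ku_k\ge\Lambda R_2$ and $R_2\epsilon_2\ge1$. Hence, for large $N$ and whatever the data,
\[
\sum_kn_k^{-2}u_k^{-3}\le\frac{K+1}{\Lambda^2R_2^2u_K}\le\frac{4(K+1)}{\Lambda^4}\,u_K\le\frac{u_K}2 .
\]
Thus \eqref{eq:sim} holds for every distribution.

\paragraph{Part (b): efficiency.} Failure of \eqref{eq:test} contributes at most $WN^{-2}$, so assume that it holds. If the run ends on Plan $i$, the first two terms of \eqref{eq:oracle} are $O(\Lambda^2\epsilon_i^2)$. On $\cP_{\beta_2}$ we have $Q_k\le C\epsilon_2^2$, so no switch occurs. It remains to bound the last term of \eqref{eq:oracle}. Each epoch has at most two possible choices of bandwidth and offset, and we bound their contributions separately.

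For every choice, the noise level $(n_kh^d)^{-1/2}$ in \eqref{eq:learner} is $O(u_k/\Lambda)$. For the bandwidth $h_i$, this follows from $h_i^{-d}\asymp R_i\epsilon_i$ and $R_i/n_k>\epsilon_i/2$. In range (i), it follows from $v_k>v^*$. The bias is also $O(u_k/\Lambda)$, except when the bandwidth $h_2$ is used on $\cP_{\beta_1}$. Outside that case, since $e_k$ is bounded,
\[
\E(e_k(X)-cu_k)_+^2\le C\,\P(e_k(X)>cu_k)\le C_q\Lambda^{-q}
\]
for every $q$, which is negligible.

In the remaining case, let $l\le k$ be the latest epoch in range (ii). Then $v_l\le\max\{v_k,\epsilon\}$. No switch occurred at epoch $l$, so $Q_l\le C\Lambda\epsilon^2$ by \eqref{eq:test}. Moreover,
\[
|\theta-\Pi_{h_2}\theta|\le Cv_l+|(\Pi_{\min\{\widetilde h_l,h_2\}}-\Pi_{h_2})\theta| .
\]
The offset absorbs the noise and the term $Cv_k$ as above, and the rest has squared $L^2$ norm $O(\Lambda\epsilon^2)$. Summing over $O(\log N)$ epochs gives $\Eb\le C\Lambda^2N^{-r_2}$ on $\cP_{\beta_2}$ and $\Eb\le C\Lambda^2N^{-r}$ on $\cP_{\beta_1}$. Letting $\eta$ tend to zero slowly with $N$ completes the proof.\qed

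\end{document}
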